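# Optimally competitive policies for crawling with unpredictable access

Claude

*Autonomous unpublished manuscript*

**A crawler that mirrors $n$ changing pages seldom knows in advance how much bandwidth it will have or which hosts will answer. Azar et al. [(2018) *Proc Natl Acad Sci USA* 115:8099–8103] found the best randomized policy under steady access and then derandomized it. Here access is adversarial: each slot reveals which sets of pages may be fetched, and a policy is compared with the best schedule in hindsight. We determine the optimal competitive ratios for staleness costs that are concave in the time since the last fetch, such as the expected number of outdated responses under Poisson changes. The ratio is $3+2\sqrt2$ for deterministic policies and $2+\sqrt3$ for randomized policies against an oblivious adversary. If every slot allows any $b\ge B$ of the available pages, then as $B\to\infty$ the optimal randomized ratio tends to an explicit constant, approximately $2.795$. Both randomized constants come from one Wiener–Hopf equation, which yields the policy as well as the worst-case input.**

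web crawling | online algorithms | age of information | Wiener–Hopf factorization

The standard theory of crawling, due to Cho and Garcia-Molina (ref. 1), assumes a fixed bandwidth that can be spent on any page at any time. In this setting, Azar, Horvitz, Lubetzky, Peres, and Shahaf (ref. 2) computed the best policy that samples pages independently, and improved it by spacing the fetches of each page evenly. They also suggested recomputing the policy as conditions change. Later work added fixed politeness constraints (ref. 3) and index rules that adjust to the available bandwidth (ref. 4). Approximation algorithms for regularly spaced slots appear in refs. 5 and 6.

In practice, hosts go down or throttle their visitors, and the crawler competes with other jobs for its connection. A fetch can then be wasted in a way that steady models cannot express: it may go to a page that would have been easy to reach a moment later, at the expense of one that is about to become unreachable. We ask how much must be lost for this reason, and whether derandomization still helps.

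We answer both questions for concave staleness costs, with no statistical assumption on access. The loss is a constant factor, independent of the number of pages and of their parameters, and the ranking of policies differs from the steady case.

- The best deterministic policy loses a factor of $3+2\sqrt2\approx5.83$.
- Independent sampling loses only $2+\sqrt3\approx3.73$, which is optimal when the constraints in each slot are arbitrary. For Poisson changes, this policy is the optimality condition of ref. 2 used as a feedback rule.
- When each slot allows a large batch of pages, the optimal factor drops to about $2.795$. It is approached by spacing the fetches of each page evenly from a random starting phase.

The closest earlier results concern the age of information. For identical sources with linear cost, Mandal, Bhattacharjee, and Sinha (ref. 7) showed that serving the oldest available source is $2$-competitive for two sources and $8/3$-competitive for three. We know of no earlier bound that is independent of $n$. If availability is hidden until after the decision, the ratio must grow with $n$ (ref. 8).

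Several of our ingredients are borrowed. The deterministic rule is the longest-wait-first rule of broadcast scheduling, which needs extra speed when requests are adversarial (ref. 9). Its analysis here ends with the Cauchy–Schwarz step used for quadratic load balancing in ref. 10, where the same constant appears. Deriving a pricing rule and a lower bound from one equation is in the spirit of ref. 11. Our hard inputs iterate the triangular instance of ref. 12, and one of them uses product set systems of the kind familiar from coverage problems (see ref. 13). Random phases were used for periodic scheduling in refs. 6 and 14. The main new step is the reduction of the online problem, in both directions, to Eq. **5** below.

> **Significance**
>
> Crawling policies are usually tuned to a known, steady supply of fetches. We give policies that need no forecast of bandwidth or host availability, yet whose expected staleness is within a constant factor of a schedule that knew all future access. For concave staleness costs we find the best possible factor for deterministic policies, for randomized policies, and for randomized policies in the limit of large batches.

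## Optimal Online Update Policies

**Staleness.** There are $n$ pages, all fresh at time $0$. The *age* of a page is the time since it was last fetched, or since time $0$ if it has not been fetched. At age $a$, page $i$ incurs cost at rate $c_i(a)$. The function $c_i$ is known, continuous, nondecreasing, and concave, with $c_i(0)=0$. A gap of length $g$ between fetches thus costs $C_i(g)=\int_0^g c_i(a)\,da$.

In the model of refs. 1 and 2, page $i$ is requested at Poisson rate $\mu_i$ and changes at Poisson rate $\Delta_i$. The expected number of outdated responses corresponds to

$$c_i(a)=\mu_i\left(1-e^{-\Delta_i a}\right). \qquad \mathbf{[1]}$$

Weighted age of information corresponds to $c_i(a)=\mu_i a$.

In general, writing $c_i'$ for the right derivative, the cost of a schedule up to the horizon $T$ is

$$\sum_i\iint_{0<s<t<T}c_i'(t-s)\,\mathbf 1\{i\text{ is not fetched in }(s,t]\}\,ds\,dt. \qquad \mathbf{[2]}$$

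**Access.** Fetches take place in slots at times $0\le t_1\le\dots\le t_J\le T$. Slot $j$ comes with a *menu* $\mathcal M_j$, a nonempty family of sets of pages, and the crawler fetches one set from it. We consider two classes of menus.

i) Arbitrary menus. These can express limits per host, pages of unequal size, and mirrors or feeds that refresh many pages at once.

ii) Batches. A batch of size $b$ specifies a set $E$ of available pages, and the menu consists of all subsets of $E$ with at most $b$ elements. Steady access, with one fetch per time unit, is the case $t_j=j$, $b=1$, $E=\{1,\dots,n\}$.

**Problem 1 (Online Crawling).** INPUT: *The functions $c_i$, followed by the slots $(t_j,\mathcal M_j)$, revealed one at a time.*

OUTPUT: *A set from each $\mathcal M_j$, chosen before the next slot is revealed, with the goal of minimizing* Eq. **2**.

Let OPT be the least cost of any schedule that respects the menus. A policy is *$r$-competitive* on a class of inputs if its expected cost is at most $r\cdot\mathrm{OPT}$ on each of them. The input is fixed independently of the policy's random choices. The *optimal ratio* is the infimum of the achievable $r$, with the number of pages unrestricted.

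**Solution.** Define

$$r_*=\inf_{\theta>1}\ \theta\left[1-\frac2\pi\int_0^\infty\log\left(1-\frac{\sin^2u}{\theta u^2}\right)du\right]. \qquad \mathbf{[3]}$$

Numerically, $r_*\approx2.795$, attained near $\theta=1.26$.

**Theorem 1.** *Consider Problem 1 with concave staleness costs as above.*

*(i) For deterministic policies, the optimal ratio is $3+2\sqrt2$. This holds for arbitrary menus, and also for batches of size at least $B$, for every $B\ge1$.*

*(ii) For randomized policies and arbitrary menus, the optimal ratio is $2+\sqrt3$. It is attained by a policy whose choices in different slots are independent.*

*(iii) For randomized policies and batches of size at least $B$, the optimal ratio is at least $r_*$ for every $B$, and it tends to $r_*$ as $B\to\infty$.*

*All three lower bounds hold already for identical pages with Poisson changes.*

The deterministic policy is the following.

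**Algorithm 1: Largest Accumulated Cost**

**Input:** The current menu $\mathcal M$ and the current ages $a_i$.

1. Fetch a set $S\in\mathcal M$ that maximizes $\sum_{i\in S}C_i(a_i)$.

The randomized policies work in two steps. In slot $j$ they first assign *credit* $x_i^j$ to each page $i$, where the vector $x^j$ lies in the convex hull $P_j$ of the indicator vectors of $\mathcal M_j$. They then round credit to fetches. Write

$$z_i^j=\sum_{l\le j}x_i^l,\qquad z_i(t)=\sum_{l:\,t_l\le t}x_i^l.$$

A *kernel* is a continuous, nonincreasing, integrable function $k:[0,\infty)\to[0,\infty)$ with $k(0)>0$. A rounding scheme *has kernel $k$* if, for all $i$ and $s<t$,

$$\mathbb P\big(i\text{ is not fetched in }(s,t]\big)\le k\big(z_i(t)-z_i(s)\big).$$

Independent sampling has kernel $e^{-z}$. Perfectly even spacing would have kernel $(1-z)_+$.

Extend $k$ evenly to $\mathbb R$, let $k^{*m}$ be its $m$-fold convolution, and put

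$$r(k)=\inf_{\theta>0}\left[\theta+\sum_{m\ge1}\frac{k^{*m}(0)}{m\,\theta^{m-1}}\right]. \qquad \mathbf{[4]}$$

Since $k^{*m}(0)\le k(0)\left(\int_{\mathbb R}k\right)^{m-1}$, the series converges for $\theta>\int_{\mathbb R}k$. We will show that a rounding scheme with kernel $k$ gives ratios arbitrarily close to $r(k)$.

The credit is assigned using a solution $f$ of

$$f(z)=k(z)+\frac1\theta\int_0^\infty f(y)f(y+z)\,dy\qquad(z\ge0). \qquad \mathbf{[5]}$$

The *price* of page $i$ in slot $j$, at a credit level $Z\ge z_i^{j-1}$, is

$$\pi_i^j(Z)=\frac1\theta\iint_{0<s<t<t_j}c_i'(t-s)\,f\big(Z-z_i(s)\big)\,f\big(Z-z_i(t)\big)\,ds\,dt. \qquad \mathbf{[6]}$$

It depends only on the past.

**Algorithm 2: Assign Credit**

**Input:** A number $\theta>0$, a continuous nonincreasing solution $f\ge0$ of Eq. **5**, and slot $j$.

1. Choose $x^j\in P_j$ to maximize the *payment*
$$\sum_i\int_0^{x_i^j}\pi_i^j\big(z_i^{j-1}+y\big)\,dy.$$
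2. Set $z^j=z^{j-1}+x^j$.

For Poisson changes, batches, and independent sampling, the policy can be simplified so that it stores one number $q_i$ per page. Initially $q_i=0$.

**Algorithm 3: Independent Sampling for Poisson Changes**

**Input:** A batch $(E,b)$ and the time $d$ since the previous slot (or since time $0$).

1. For all $i$, set $q_i\leftarrow1-(1-q_i)e^{-\Delta_i d}$ and $K_i\leftarrow(\mu_i/\Delta_i)\,q_i^2$.
2. Remove from $E$ the pages with $K_i=0$, and set $x_i=0$ outside $E$.
3. For $i\in E$, set $x_i=\min\{1,(\tfrac12\log(K_i/\lambda))_+\}$, with $\lambda$ chosen so that $\sum_i x_i=\min\{b,|E|\}$.
4. Lay intervals of lengths $x_i$ end to end. Fetch the pages whose intervals meet a uniformly shifted copy of $\mathbb Z$.
5. For all $i$, set $q_i\leftarrow q_ie^{-x_i}$.

The sum in step 3 is piecewise linear in $\log\lambda$. Sorting its breakpoints finds $\lambda$ in $O(n\log n)$ operations.

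**Proofs.** We first solve Eq. **5**. The argument is the classical Wiener–Hopf derivation of Spitzer's identity (ref. 15, chaps. XII and XVIII). For $z\ge0$, write $(f\star h)(z)=\int_0^\infty f(y)h(y+z)\,dy$.

**Claim 2.** *Let $k$ be a kernel, let $\theta>0$, and let $\Sigma\in(0,\infty]$ be the series in* Eq. **4**. *If $\Sigma<\infty$, then* Eq. **5** *has a continuous nonincreasing solution $f\ge0$ with $f(0)=\Sigma$. Conversely, every measurable $f\ge0$ that satisfies $f\ge k+\theta^{-1}f\star f$ on $[0,\infty)$ has $f(0)\ge\Sigma$.*

*Proof:* On $[0,\infty)$, define

$$\phi_1=k,\qquad \phi_m=\sum_{l=1}^{m-1}\phi_l\star\phi_{m-l}\quad(m\ge2).$$

By induction, each $\phi_m$ is nonnegative, continuous, nonincreasing, and integrable. The partial sums $F_M=\sum_{m\le M}\theta^{1-m}\phi_m$ satisfy $F_{M+1}\le k+\theta^{-1}F_M\star F_M$. Hence any $f$ as in the converse statement dominates every $F_M$.

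If $\sup_M F_M(0)<\infty$, then $F_M$ converges uniformly, and by monotone convergence its limit solves Eq. **5**. Both statements therefore follow once we show that $\phi_m(0)=k^{*m}(0)/m$.

Extend each $\phi_m$ by zero to the negative axis. Let $\phi=\sum_m X^m\phi_m$, a formal power series in $X$, and let $\check\phi$ be its reflection about the origin. With $\delta$ the unit for convolution and $k$ extended evenly, the recursion says that

$$\delta-Xk=(\delta-\phi)*(\delta-\check\phi).$$

Taking formal logarithms gives

$$\sum_{m\ge1}\frac{X^mk^{*m}}m=\sum_{l\ge1}\frac{\phi^{*l}}l+\sum_{l\ge1}\frac{\check\phi^{*l}}l.$$

Each coefficient on either side is continuous on $(0,\infty)$. Let $z\downarrow0$. The last sum vanishes for $z>0$. For $l\ge2$, each coefficient of $\phi^{*l}$ tends to $0$, being a finite sum of convolutions of bounded functions supported on $[0,\infty)$. What remains is $k^{*m}(0)/m=\phi_m(0)$. □

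For $k(z)=e^{-z}$, each $\phi_m$ is a multiple of $e^{-z}$. Substituting $f(z)=(1+v)e^{-z}$ in Eq. **5** gives $\theta=(1+v)^2/(2v)$, and so

$$\theta+f(0)=2+\frac{3v}2+\frac1{2v}.$$

This is smallest at $v=1/\sqrt3$, where it equals $2+\sqrt3$.

For $k(z)=(1-z)_+$, Fourier inversion gives $k^{*m}(0)=\frac2\pi\int_0^\infty(\sin u/u)^{2m}\,du$. The series in Eq. **4** diverges for $\theta<1$, and its value at $\theta=1$ is its limit as $\theta\downarrow1$. Summing under the integral gives Eq. **3**. Thus

$$r(e^{-z})=2+\sqrt3,\qquad r\big((1-z)_+\big)=r_*. \qquad \mathbf{[7]}$$

The next inequality is where concavity of the costs is used.

**Claim 3.** *Let $c$ be a staleness cost with integral $C$, let $g\ge0$, and let $\sigma\ge0$ be a bounded measurable function with compact support in $[0,\infty)$. Then*

$$\left(\int_0^\infty\sigma(v)\,[c(v+g)-c(v)]\,dv\right)^2\le4\,C(g)\iint_{0<u<v}c'(v-u)\,\sigma(u)\sigma(v)\,du\,dv.$$

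*Proof:* Put $D(v)=c(v+g)-c(v)$. The left side equals $2\iint_{u<v}D(u)D(v)\,\sigma(u)\sigma(v)\,du\,dv$. For $0<u<v$, concavity gives

$$D(u)\le c(g),\qquad D(v)\le g\,c'(v)\le g\,c'(v-u).$$

Concavity also gives $g\,c(g)\le2C(g)$. Multiplying these bounds proves the claim. □

For a function $h$ on $[0,\infty)$, define

$$\mathrm{Cost}(h)=\sum_i\iint_{0<s<t<T}c_i'(t-s)\,h\big(z_i(t)-z_i(s)\big)\,ds\,dt.$$

By Eq. **2**, a rounding scheme with kernel $k$ has expected cost at most $\mathrm{Cost}(k)$.

**Claim 4.** *The credit assigned by Algorithm 2 satisfies $\mathrm{Cost}(k)\le(\theta+f(0))\,\mathrm{OPT}$.*

*Proof:* Let $\Pi$ be the total payment over all slots, and let $S_j\in\mathcal M_j$ be the sets fetched by an optimal schedule. We prove three inequalities.

First, fix a page $i$ and times $s<t$. The pair $(s,t)$ enters Eq. **6** in the slots with $t_j>t$. During those slots the credit level $Z$ sweeps once through an interval that starts at $z_i(t)$. By Eq. **5**, the pair therefore contributes to $\Pi$ at most

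$$\frac{c_i'(t-s)}\theta\,(f\star f)\big(z_i(t)-z_i(s)\big)=c_i'(t-s)\,(f-k)\big(z_i(t)-z_i(s)\big).$$

Integrating over $s<t$ and summing over pages,

$$\Pi\le\mathrm{Cost}(f)-\mathrm{Cost}(k). \qquad \mathbf{[8]}$$

Second, each price is continuous and nonincreasing in $Z$. The optimality of $x^j$, tested in the direction of the indicator vector of $S_j$, gives

$$\sum_{i\in S_j}\pi_i^j(z_i^j)\le\sum_i x_i^j\,\pi_i^j(z_i^j).$$

Since prices are nonincreasing, the right side is at most the payment in slot $j$. Hence

$$\sum_j\sum_{i\in S_j}\pi_i^j(z_i^j)\le\Pi. \qquad \mathbf{[9]}$$

Third, for each page $i$, cut $[0,T]$ at the times when the optimal schedule fetches it. Consider a piece $(\tau,\tau+g)$ and the part of $\mathrm{Cost}(f)$ in which $t$ lies in that piece. The pairs with $s>\tau$ contribute at most $f(0)\,C_i(g)$.

In the initial piece there are no pairs with $s<\tau$. Any other piece starts at a slot $j$ with $i\in S_j$, and $z_i(t)\ge z_i^j$ throughout it. Put $\sigma(v)=f\big(z_i^j-z_i(\tau-v)\big)$ for $0<v<\tau$, and $\sigma(v)=0$ otherwise. Since $f$ is nonincreasing, the pairs with $s<\tau$ contribute at most

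$$\int_0^\infty\sigma(v)\,[c_i(v+g)-c_i(v)]\,dv\le2\sqrt{\theta\,\pi_i^j(z_i^j)\,C_i(g)}\le\pi_i^j(z_i^j)+\theta\,C_i(g), \qquad \mathbf{[10]}$$

where the first inequality is *Claim 3*. Summing over pieces and pages and applying Eq. **9**, we get

$$\mathrm{Cost}(f)\le(\theta+f(0))\,\mathrm{OPT}+\Pi.$$

Together with Eq. **8**, this proves the claim. □

*Proof of the upper bounds in Theorem 1 (i) and (ii):* For (ii), run *Algorithm 2* with $k(z)=e^{-z}$ and the optimal $\theta$ and $f$ found above. In each slot, independently draw a set from $\mathcal M_j$ whose indicator vector has mean $x^j$. Since $\prod_j(1-x_i^j)\le\exp(-\sum_jx_i^j)$, this rounding has kernel $e^{-z}$. *Claim 4* gives the ratio $2+\sqrt3$.

For (i), let ALG be the cost of *Algorithm 1*, and let $a_i^j$ be the age of page $i$ under this algorithm just before slot $j$. Each fetch of page $i$ in slot $j$ closes a gap of cost $C_i(a_i^j)$, and these gaps are disjoint. The greedy choice therefore gives

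$$\sum_j\sum_{i\in S_j}C_i(a_i^j)\le\mathrm{ALG}.$$

Cut time into pieces as before. On a piece of length $g$ that starts at slot $j$, put $a=a_i^j$; on an initial piece, put $a=0$. The algorithm's cost for page $i$ on the piece is at most

$$C_i(a+g)-C_i(a)\le C_i(g)+2\sqrt{C_i(a)\,C_i(g)},$$

by *Claim 3* with $\sigma=\mathbf 1_{[0,a]}$. Summing and applying Cauchy–Schwarz,

$$\mathrm{ALG}\le\mathrm{OPT}+2\sqrt{\mathrm{ALG}\cdot\mathrm{OPT}},$$

so $\mathrm{ALG}\le(1+\sqrt2)^2\,\mathrm{OPT}$. □

**Corollary 5.** *For Poisson changes and batches of any size, Algorithm 3 is $(2+\sqrt3)$-competitive.*

*Proof:* The proof of *Claim 4* remains valid if the price is replaced by a smaller nonnegative function that is continuous and nonincreasing in $Z$ and still satisfies Eq. **10**. For the costs in Eq. **1**, take

$$\tilde\pi_i^j(Z)=\frac{\mu_i}{2\theta\Delta_i}\,Q^2,\qquad Q=\int_0^{t_j}\Delta_ie^{-\Delta_iv}f\big(Z-z_i(t_j-v)\big)\,dv.$$

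Expanding the square and using $e^{-\Delta_i(u+v)}\le e^{-\Delta_i(v-u)}$ shows that $\tilde\pi_i^j\le\pi_i^j$.

Let $\gamma=1-e^{-\Delta_ig}$. The left side of Eq. **10** equals $(\mu_i/\Delta_i)\,Q\gamma$, with $Q$ evaluated at $Z=z_i^j$. Moreover,

$$C_i(g)=\frac{\mu_i}{\Delta_i}\big(-\log(1-\gamma)-\gamma\big)\ge\frac{\mu_i\gamma^2}{2\Delta_i}.$$

Hence Eq. **10** holds for $\tilde\pi$.

When $f(z)=f(0)e^{-z}$ and $Z=z_i^{j-1}+y$, we have $Q=f(0)\,q_ie^{-y}$, with $q_i$ as computed in step 1. Maximizing the payment thus means minimizing $\sum_iK_ie^{-2x_i}$, which is what step 3 does. Step 4 fetches at most $b$ pages, with marginals $x_i$. □

*Remark 6 (steady access):* The continuous-time form of *Algorithm 3*, with constant bandwidth $R$, converges to the optimal randomized policy of ref. 2. In this form,

$$q_i'=\Delta_i(1-q_i)-\rho_i(t)\,q_i,$$

where the rates $\rho_i(t)$ sum to $R$ and are supported on the pages that maximize $K_i=(\mu_i/\Delta_i)q_i^2$. The optimal rates of ref. 2 are $\rho_i^*=(\sqrt{\mu_i\Delta_i/\lambda}-\Delta_i)_+$, with $\lambda$ chosen so that they sum to $R$. Since $\sum_iK_i\rho_i(t)\ge\sum_iK_i\rho_i^*$,

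$$\frac d{dt}\sum_i\left(\frac{K_i}2-\lambda\log q_i\right)\le\sum_i(K_i-\lambda)\left(\frac{\Delta_i(1-q_i)}{q_i}-\rho_i^*\right).$$

Each term on the right is nonpositive, and it vanishes only at $q_i=\Delta_i/(\rho_i^*+\Delta_i)$. For $t\ge1$, each $q_i$ is Lipschitz and bounded away from zero. The sum on the left is nonnegative, so the right side is integrable and uniformly continuous, and hence tends to zero. Thus $q_i(t)$ tends to the probability that page $i$ is stale under the policy of ref. 2.

## Spacing the Fetches Evenly

Suppose that we fetch a page whenever its credit, plus a uniform random phase, passes an integer. This rounding has kernel $(1-z)_+$, but it respects the size of a batch only on average. For large batches, a small safety margin makes overflow rare. Overflows in different slots are correlated, so we also reserve a small part of each batch for independent sampling.

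**Algorithm 4: Random Phases**

**Input:** Batches of size at least $B>16$. Put $\epsilon=B^{-1/4}$.

1. At time $0$, draw independent uniform phases $\omega_i\in[0,1)$.
2. In slot $j$, with batch $(E,b)$, obtain $x^j$ from *Algorithm 2* for the kernel
$$k_B(z)=\big(1-(1-2\epsilon)z\big)_++\epsilon^2e^{-\epsilon z/2}.$$
3. Call page $i$ *due* if $\lfloor\omega_i+(1-2\epsilon)z_i^j\rfloor>\lfloor\omega_i+(1-2\epsilon)z_i^{j-1}\rfloor$. If at most $b-\lfloor\epsilon b\rfloor$ pages are due, fetch them all.
4. Using fresh randomness, also fetch a set of at most $\lfloor\epsilon b\rfloor$ pages with marginals $\epsilon x_i^j/2$, as in step 4 of *Algorithm 3*.

The last step is possible because $\epsilon b\ge1$, and so $\epsilon b/2\le\lfloor\epsilon b\rfloor$.

*Proof of the upper bound in Theorem 1 (iii):* The credits are determined by the input, so they do not depend on the phases. Fix a page $i$ and a time window in which it receives credit $z$. The probability that it is never due in the window is $(1-(1-2\epsilon)z)_+$.

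Otherwise, condition on $\omega_i$ and consider the first slot of the window in which $i$ is due. Step 3 fails to fetch it only if at least $(1-\epsilon)b$ other pages are due. Their number is a sum of independent indicators, with mean at most $(1-2\epsilon)b$ and variance at most $b$. By Chebyshev's inequality, this failure has probability at most $1/(\epsilon^2b)\le\epsilon^2$.

Independently, step 4 misses page $i$ throughout the window with probability at most $e^{-\epsilon z/2}$. The rounding therefore has kernel $k_B$. By *Claims 2* and *4*, the optimal ratio is at most $r(k_B)$.

As $B\to\infty$, the kernels $k_B$ converge to $k(z)=(1-z)_+$ uniformly and in $L^1$. Hence $k_B^{*m}(0)\to k^{*m}(0)$ for each $m$. For each fixed $\theta>1=\int_{\mathbb R}k$, the geometric bound following Eq. **4** lets us pass to the limit in the series. By Eq. **7**, $\limsup_Br(k_B)\le r_*$. □

## Matching Lower Bounds

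It suffices to treat identical pages with $c(a)=a$. Indeed, compressing the time axis makes $\mu(1-e^{-\Delta a})/(\mu\Delta a)$ uniformly as close to $1$ as desired over all ages that occur.

To *retire* a set of pages means to offer a slot in which all of them can be fetched, and then further such slots on a fine time grid until the horizon. A schedule that uses these slots pays an arbitrarily small amount for those pages after retirement, and we omit that amount below.

**Deterministic Policies.** Take $n=B2^N$ pages, all initially active. For $j=1,\dots,N$, do the following at time $2^{j/2}$. Split the active pages into sets of $2B$, and offer each set as a batch of size $B$. In each set, keep active $B$ pages that the policy did not fetch, and retire the other $B$. Since the policy is deterministic, this input can be fixed in advance.

The $n2^{-j}$ pages retired at time $2^{j/2}$ were not fetched at any earlier time. The policy therefore pays at least $\sum_jn2^{-j}\cdot2^j/2=nN/2$.

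A schedule that spends each batch on the pages that stay active refreshes every active page at each of these times. It pays

$$n+\frac12\sum_{j=2}^Nn2^{1-j}\left(2^{j/2}-2^{(j-1)/2}\right)^2=n+\frac{n(N-1)}2\left(\sqrt2-1\right)^2.$$

As $N\to\infty$, the ratio tends to $(\sqrt2-1)^{-2}=3+2\sqrt2$. This proves the lower bound in *Theorem 1 (i)*.

**Randomized Policies.** Our inputs will consist of rounds. In each round the offline schedule fetches every participating page, while the online policy gives a typical page an approximately exponential amount of credit. The adversary sees this amount and chooses how long the page waits for its next round. We first solve the resulting one-page problem.

Let $Y_1,Y_2,\dots$ be independent exponential variables with mean $1$. Put $Z_1=0$ and $Z_{j+1}=Z_j+Y_j$.

**Claim 7.** *Let $k$ be a kernel and let $0<r<r(k)$. There exist $N$ and bounded continuous functions $g_j=g_j(Y_1,\dots,Y_{j-1})\ge0$, with $g_1=1$, such that*

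$$\mathbb E\sum_{j,l\le N}g_jg_l\,k(|Z_j-Z_l|)>r\,\mathbb E\sum_{j\le N}g_j^2. \qquad \mathbf{[11]}$$

*Proof:* Suppose not, and fix $r'$ with $r<r'<r(k)$. Define the *score* to be

$$\sum_{j,l}g_jg_l\,k(|Z_j-Z_l|)-r'\sum_jg_j^2.$$

Since $g_1=1$, every choice of $N$ and of functions as in the claim has expected score at most $r-r'$.

After stage $j$, record the state $\nu=\sum_{l\le j}g_l\,\delta_{Z_j-Z_l}$, a measure on $[0,\infty)$. The next stage shifts $\nu$ to the right by an independent exponential variable, giving $\nu'$, and then adds an atom $g\delta_0$. The score increases by $2g\int k\,d\nu'+(k(0)-r')g^2$.

Starting from $w_0=0$, define

$$f_m(z)=k(z)+w_m(0,z),\qquad\theta_m=r'-f_m(0),$$

and, provided that $\theta_m>0$,

$$w_{m+1}(z,z')=\int_0^\infty e^{-y}\left[w_m(z+y,z'+y)+\frac{f_m(z+y)f_m(z'+y)}{\theta_m}\right]dy. \qquad \mathbf{[12]}$$

Each $w_m$ is symmetric, continuous, nonnegative, and nonincreasing in both variables.

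We show by induction that, from state $\nu$, some strategy for $m$ further stages gains $\iint w_m\,d\nu\,d\nu$ in expectation. Given this for $m$, choosing $g$ at the shifted state $\nu'$ and then playing $m$ more stages gains

$$\iint w_m\,d\nu'\,d\nu'+2g\int f_m\,d\nu'-\theta_mg^2.$$

Take $g=\theta_m^{-1}\int f_m\,d\nu'$ and average over the shift. This gives Eq. **12**. The resulting gaps are nonnegative, bounded, and continuous in the $Y$'s.

Choosing $g_1=1$ and then playing $m$ stages gives expected score $k(0)-r'+w_m(0,0)=-\theta_m$. By our supposition, $\theta_m\ge r'-r>0$. The recursion therefore never stops, and $w_m\le w_m(0,0)\le r'$.

By induction, $w_m$ and $f_m$ increase with $m$, while $\theta_m$ decreases. Their limits $w$, $f$, and $\theta>0$ satisfy Eq. **12** without subscripts. Iterating that equation and discarding the nonnegative remainder gives

$$w(0,z)\ge\frac1\theta\sum_{j\ge2}\mathbb E\big[f(Z_j)f(Z_j+z)\big]=\frac1\theta\,(f\star f)(z),$$

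since $Z_2,Z_3,\dots$ form a Poisson process of unit rate. Thus $f\ge k+\theta^{-1}f\star f$. *Claim 2* now yields $r(k)\le\theta+f(0)=r'$, a contradiction. □

*Proof of the lower bounds in Theorem 1 (ii) and (iii):* Let $k(z)=e^{-z}$ for part (ii) and $k(z)=(1-z)_+$ for part (iii). Fix $0<r<r(k)$, take $N$ and $g_1,\dots,g_N$ from *Claim 7*, and let $L$ be a large integer. Put

$$y_\ell=\sum_{h=1}^{\ell}\frac1{L-h+1}\qquad(1\le\ell\le L).$$

We construct a random input. At stage $1$, all pages form one group. A group at stage $j$ has an *address* $(\ell_1,\dots,\ell_{j-1})$. It first waits for time $g_j(y_{\ell_1},\dots,y_{\ell_{j-1}})$, during which none of its pages can be fetched. If $j=N$, it is then retired. Otherwise it plays a *round* of $L$ consecutive slots, all at the same time.

The round splits the group into equal blocks $G_1,\dots,G_L$. Slot $h$ involves only the pool $G_h\cup\dots\cup G_L$, and its menu contains $G_h$. After the round, $G_\ell$ becomes a group at stage $j+1$, with $\ell$ appended to its address. The horizon is the last retirement time. The two parts of the theorem use different rounds, described below.

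Choose a *test page* uniformly at random, independently of the input and the policy. Its final address is uniform on $\{1,\dots,L\}^{N-1}$. The schedule that fetches $G_h$ in slot $h$ refreshes every page in each of its rounds. Hence, for every realization of the input,

$$\mathrm{OPT}\le\frac n2\,\mathbb E\sum_jg_j^2, \qquad \mathbf{[13]}$$

where the expectation is over the address.

For $j\le l$, let $M_{jl}=M_{lj}$ be the probability, given the address, that the policy does not fetch the test page in rounds $j,\dots,l-1$. In particular, $M_{jj}=1$. Apply Eq. **2** with $s$ in the $j$th waiting period and $t$ in the $l$th. The policy's expected cost is at least

$$\frac n2\,\mathbb E\sum_{j,l}g_jg_l\,M_{jl}. \qquad \mathbf{[14]}$$

*Rounds of batches.* Take $n=BL^{N-1}$. Each group is partitioned into its $L$ blocks uniformly at random. Slot $h$ is a batch of size $|G_h|\ge B$ whose available set is the pool.

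Condition on the policy's random choices and on everything revealed up to and including this menu. The partition of the pool into blocks is still uniform, and so are all later subdivisions. Hence, given an address that places the test page in this pool, the test page is uniform on the pool. It is therefore fetched in slot $h$ with probability at most $1/(L-h+1)$. The test page takes part in slots $1,\dots,\ell_j$ of round $j$, so a union bound gives

$$M_{jl}\ge\big(1-y_{\ell_j}-\dots-y_{\ell_{l-1}}\big)_+.$$

*Rounds of bundles.* Let the pages be all arrays $(\xi_{j,h})$, indexed by $1\le j<N$ and $1\le h\le L$, with $\xi_{j,h}\in\{1,\dots,L-h+1\}$. In slot $h$ of a round at stage $j$, split the pool into $L-h+1$ bundles according to the value of $\xi_{j,h}$. The bundles have equal size, since membership in the pool depends only on earlier coordinates. The menu consists of these bundles. The block $G_h$ is the bundle indexed by a fresh uniform value, which is hidden from the policy until it has chosen.

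Conditioning on the address of the test page specifies, for each slot in which it takes part, whether its coordinate equals the hidden value. The pairs (coordinate, hidden value) remain independent across these slots, and each coordinate remains uniform. The policy's choice in a slot depends only on its own randomness and on hidden values of earlier slots.

Consequently, whatever happened earlier, the policy misses the test page in slot $h$ with probability $1-1/(L-h+1)$. The product over $h\le\ell$ telescopes to $1-\ell/L$, so

$$M_{jl}=\prod_{m=j}^{l-1}\left(1-\frac{\ell_m}L\right).$$

*Passing to the limit.* If $\ell$ is uniform on $\{1,\dots,L\}$, then as $L\to\infty$ the pair $(y_\ell,\,1-\ell/L)$ converges in distribution to $(Y,e^{-Y})$, where $Y$ is exponential with mean $1$. The functions $g_j$ are bounded and continuous. In both constructions, the expectation in Eq. **14** is therefore asymptotically at least the left side of Eq. **11**. The expectation in Eq. **13** tends to the expectation on the right side of Eq. **11**.

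For large $L$, the expected cost of every policy thus exceeds $r$ times the bound in Eq. **13**. For each policy, some realization of the input then has expected cost greater than $r\cdot\mathrm{OPT}$. Letting $r\uparrow r(k)$ and using Eq. **7** completes the proof of *Theorem 1*. □

*Remark 8 (fluctuating pages):* The upper-bound proofs integrate over time one page at a time. They are unchanged if the age and cost of each page are measured on its own continuous clock, revealed online. This covers Poisson pages whose request rate and change rate are both multiplied by the same observable, page-specific activity level.

*Remark 9 (what remains open):* A batch of size $b$ can be replaced by $b$ batches of size $1$ with the same available set. With one fetch per slot, the optimal deterministic ratio is therefore still $3+2\sqrt2$, and the optimal randomized ratio lies between $r_*$ and $2+\sqrt3$. We have not determined the latter. By *Claim 4*, any online rounding scheme with kernel $k$ bounds it by $r(k)$, which suggests using correlated selection (ref. 16).

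Our lower bounds vary which pages are available. If only the total bandwidth varies, the upper bounds still apply, but we do not claim that they are sharp. Finally, all our ratios compare staleness costs. They are most informative when the best schedule serves mostly fresh pages.

---

1. Cho J, Garcia-Molina H (2003) Effective page refresh policies for web crawlers. *ACM Trans Database Syst* 28:390–426.
2. Azar Y, Horvitz E, Lubetzky E, Peres Y, Shahaf D (2018) Tractable near-optimal policies for crawling. *Proc Natl Acad Sci USA* 115:8099–8103.
3. Kolobov A, Peres Y, Lubetzky E, Horvitz E (2019) Optimal freshness crawl under politeness constraints. *Proceedings of the 42nd ACM SIGIR Conference*.
4. Busa-Fekete R, et al. (2025) A scalable crawling algorithm utilizing noisy change-indicating signals. *Proceedings of the ACM Web Conference*.
5. Bar-Noy A, Bhatia R, Naor J, Schieber B (2002) Minimizing service and operation costs of periodic scheduling. *Math Oper Res* 27:518–544.
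6. Kleinberg R, Immorlica N (2018) Recharging bandits. *Proceedings of the 59th IEEE Symposium on Foundations of Computer Science*.
7. Mandal A, Bhattacharjee R, Sinha A (2022) Optimizing age-of-information in adversarial environments with channel state information. *Proceedings of COMSNETS*.
8. Banerjee S, Bhattacharjee R, Sinha A (2020) Fundamental limits of age-of-information in stationary and non-stationary environments. *Proceedings of the IEEE International Symposium on Information Theory*.
9. Edmonds J, Pruhs K (2005) A maiden analysis of longest wait first. *ACM Trans Algorithms* 1:14–32.
10. Awerbuch B, Azar Y, Grove EF, Kao M-Y, Krishnan P, Vitter JS (1995) Load balancing in the $L_p$ norm. *Proceedings of the 36th IEEE Symposium on Foundations of Computer Science*.
11. Devanur NR, Jain K (2012) Online matching with concave returns. *Proceedings of the 44th ACM Symposium on Theory of Computing*.
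12. Karp RM, Vazirani UV, Vazirani VV (1990) An optimal algorithm for on-line bipartite matching. *Proceedings of the 22nd ACM Symposium on Theory of Computing*.
13. Kapralov M, Post I, Vondrák J (2013) Online submodular welfare maximization: Greedy is optimal. *Proceedings of the 24th ACM–SIAM Symposium on Discrete Algorithms*.
14. Kempe D, Schulman LJ, Tamuz O (2016) Quasi-regular sequences and optimal schedules for security games. arXiv:1611.07169.
15. Feller W (1971) *An Introduction to Probability Theory and Its Applications* (Wiley, New York), 2nd Ed, Vol 2.
16. Fahrbach M, Huang Z, Tao R, Zadimoghaddam M (2020) Edge-weighted online bipartite matching. *Proceedings of the 61st IEEE Symposium on Foundations of Computer Science*.
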